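# THE COINCIDENCE OF MODEL-THEORETIC PROPERTIES OF FINITELY AXIOMATIZABLE THEORIES IS Π¹₁-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely axiomatizable theories of a finite rich signature, Peretyat'kin placed the relation of coincidence of model-theoretic properties between Σ⁰₁ and Π¹₁. We prove that it is Π¹₁-complete. In contrast, the equivalence class of predicate calculus is Σ⁰₁-complete, and we describe its members. We also answer Peretyat'kin's question on the Rice theorem. The theory of the semantic class generated by one model is always Π⁰₁-hard, although some nonempty semantic class has a low theory.

**Keywords.** Finitely axiomatizable theory, model-theoretic property, Tarski–Lindenbaum algebra, bi-interpretability, group action, Rice theorem.

In the approach of [1] and [2], two theories have the same model-theoretic properties if a computable isomorphism of their Tarski–Lindenbaum algebras takes every completion to a virtually isomorphic one. For finitely axiomatizable theories, [1, Theorems 3.1, 3.2] gives the lower estimate Σ⁰₁ and the upper estimate Π¹₁ for this relation. Later it was proved in [3] that all predicate calculi of finite rich signatures are virtually isomorphic. Analogues of the Rice theorem for semantic classes go back to [4], and [1, Question 5.5] asks for one in the present setting.

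Our main result, Theorem 4.1, shows that the upper estimate is exact. The difficulty comes from compactness. The statement that two sentences have the same completions up to virtual isomorphism is only Σ⁰₁, so the complexity has to be coded in the way the completions are matched. Section 1 translates a matching problem for group actions into finitely axiomatizable theories, and Sections 2 and 3 construct the actions. Section 4 contains the complexity estimates, and Section 5 answers Question 5.5.

Several ideas come from dynamics. Orbit-preserving homeomorphisms between clopen sets were constructed for minimal ℤ-actions by Glasner and Weiss [6]. Free group actions for which clopen sets cannot be compared by measures appear in [7] and [8]. Step (B) of Section 2 is a version of the resolution used by Ara and Exel [7]. The use of freely crossing colours was suggested by Marks's theorem on disjoint complete sections [9]. Simulation of computable actions by local rules goes back to Hochman [10].

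## Preliminaries

Signatures are finite. A signature is *rich* if it has a symbol of arity at least two or two unary function symbols. We fix a rich signature σ, denote its predicate calculus by PC(σ), and identify a sentence with the theory it axiomatizes. The Tarski–Lindenbaum algebra of T is 𝓛(T), and its space of completions is St(T). We fix a creative set K. All reductions are made one-to-one by padding.

We recall the definitions of [1]. Theories are *algebraically isomorphic* if they have a common definitional extension in which the symbols of each are both ∃- and ∀-definable from those of the other. A *Cartesian extension* adjoins copies of finitely many ∃∩∀-definable sets of tuples, together with their projections. As in [1, Section 3], this includes adjoining a finite rigid model. Theories are *virtually isomorphic*, written T ≃* S, if they have algebraically isomorphic Cartesian extensions.

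Coincidence of model-theoretic properties is the following relation:

T ≃ S if there is a computable isomorphism μ: 𝓛(T) → 𝓛(S) such that T′ ≃* μ(T′) for every T′ ∈ St(T).

Both ≃* and ≃ are equivalence relations, and the first implies the second [1, Lemma 1.3]. A virtual isomorphism restricts to corresponding extensions of the two theories.

Bi-interpretations are without parameters and may use tuples, quotients and finite disjoint unions. Virtually isomorphic theories are bi-interpretable. Bi-interpretable models have automorphism groups that are isomorphic as topological groups.

**Theorem 0.1** [3]. *Predicate calculi of any two finite rich signatures are virtually isomorphic.*

Write Φ ≼ Ψ if every completion of Φ is virtually isomorphic to a completion of Ψ.

**Lemma 0.2.** *Every virtual isomorphism between complete theories T′ and S′ is the restriction of one between sentences Φ ∈ T′ and Ψ ∈ S′. On sentences, virtual isomorphism and the relation ≼ are c.e.*

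**Proof.** A virtual isomorphism is specified by finitely many formulas. On each side, one sentence says that these formulas turn the given Cartesian extension into a Cartesian extension of the other kind, that the reverse definitions restore it, and that all existential and universal forms agree. These sentences are Φ and Ψ. Searching through formulas and proofs enumerates ≃*. By compactness, Φ ≼ Ψ holds exactly when Φ implies a finite disjunction of sentences, each virtually isomorphic to a finite extension of Ψ. □

In particular, a sentence of any rich signature can be replaced effectively by a virtually isomorphic sentence of σ. We do this without further mention.

We use Gaifman's theorem [11]. Every formula is equivalent to a Boolean combination of formulas relativized to a bounded neighbourhood of their free variables, and of sentences asserting the existence of several distant elements with a given local property. Distances are measured in the Gaifman graph. A model is *locally finite* if all degrees in this graph are finite.

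**Lemma 0.3.** *A locally finite relational model interprets no infinite linear order.*

**Proof.** Suppose a formula φ strictly orders an infinite sequence of tuples a₁, a₂, …. Pass to a subsequence in which each coordinate is constant or takes pairwise distinct values. In the given model, φ is equivalent to a local formula of some radius. By local finiteness, we may assume that the neighbourhoods of this radius of the constant part and of the varying parts of a₁, a₂, … are pairwise disjoint and nonadjacent. Two of the varying parts, say those of $a_m$ and $a_n$, have neighbourhoods equivalent up to the quantifier rank of the local formula. The Ehrenfeucht game on a disjoint union gives $φ(a_m,a_n) ↔ φ(a_n,a_m)$, a contradiction. □

## 1 Realization of group actions by sentences

Let Λ be the free group on countably many generators. Suppose it acts by homeomorphisms on a compact zero-dimensional space, and let A, B be clopen sets. An *orbit matching* of A with B is a homeomorphism h: A → B such that h(x) ∈ Λx for all x ∈ A.

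**Theorem 1.1.** *Let X be the nonempty space of branches of a computable, computably finitely branching tree, and let Λ act computably on X. Effectively in these data and in a clopen set A ⊆ X, one can find a sentence $Ψ_A$ so that the following hold.*

*(a) If A has a computable orbit matching with B, then $Ψ_A ≃ Ψ_B$.*

*(b) If some isomorphism $𝓛(Ψ_A) → 𝓛(Ψ_B)$ takes every completion to a bi-interpretable one, then A has an orbit matching with B.*

**Proof.** By adding a generator that acts trivially, we may assume that the action has infinite kernel. Identify Λ computably with ω, with 0 as the identity. Code the nodes of the tree by distinct odd primes, and identify a branch with the set of codes of its nodes. Thus X is an effectively closed subset of $2^ω$.

Choose Σ₁ formulas of arithmetic Mult(a,b,c) and Bad(g,x,y), the second with set variables x and y. The first expresses c = ab in Λ. The second expresses "x ∉ X or y ≠ gx". We treat addition and multiplication as relations. Then a Σ₁ statement true in an initial segment of ω is true, and a true one holds in all sufficiently long initial segments.

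*The axioms.* Functions below are represented by their graphs, and relations hold only in the cases indicated. Unary predicates divide the universe into *numbers*, *signs* and *beads*. An equivalence relation divides it into *blocks*. Let Ψ₀ be the conjunction of the following statements.

1. Each block has exactly two signs. Its numbers form a nonempty discrete linear order with endpoints. They carry a unary predicate L, and partial addition and multiplication given by the usual recursions.

2. An injective function ι maps the signs of each block β onto the signs of a block β⁺. It maps the numbers of β onto the numbers of β⁺ other than the last, preserving the order, L and the complement of L. Every block with more than one number has the form β⁺.

3. For each number a of β, the function J(a,·) is an order isomorphism from the numbers of β onto those of a block aβ. We have J(ιa,ιb) = ιJ(a,b), and aβ = β exactly when a = 0. If Mult(a,b,c) holds in β, then cβ = a′(bβ), where a′ = J(b,a).

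4. No number a of β satisfies Bad(a, L, {b : L(J(a,b))}) in β.

5. A block has beads exactly when its last number p belongs to L. In that case a function δ(o,c,c′) assigns a number below p to each sign o and each pair of beads c, c′ of the block. The map δ(o,c,·) is a bijection onto the numbers below p, and δ(o,c,c′) + δ(o,c′,c″) ≡ δ(o,c,c″) mod p. For the other sign o′ we have δ(o′,c,c′) = δ(o,c′,c).

By axioms 1 and 2, the finite blocks of a model are arranged in *towers* β₀, β₁, …, where $β_n$ has the numbers 0, …, n. On a tower v the predicate L defines a *label* ℓ(v) ⊆ ω. Axiom 3 gives a free action of Λ on the towers. Axiom 4 gives ℓ(v) ∈ X and ℓ(gv) = gℓ(v). By axiom 5, the tower v carries one cycle of p beads for each p ∈ ℓ(v), and a choice of sign orients all these cycles.

Thus each orbit of towers is a connected component of the model. It is locally finite and is determined by the label x of any one of its towers. Denote it by $M_x$. Conversely, $M_x$ is a model of Ψ₀ for each x ∈ X. A ball of given radius about the number of β₀, or about any other fixed position in a tower, is determined by finitely many bits of the label.

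Let Ψ add a unary predicate selecting one element, the *root*, which must be the number of a one-number block. Let $Ψ_A$ say in addition that the label of the root tower lies in A.

*Proof of (a).* By Gaifman's theorem, a completion of Ψ is determined by the label x of the root tower and by its root-free part θ. So St(Ψ) is a closed subset of X × St(Ψ₀). Moving the root shows that it is invariant under (x,θ) ↦ (gx,θ).

For fixed g, this move is existentially definable. One applies ι to the root g times, lists the g+1 numbers of the resulting block, applies J with the last of them, and descends again. An existentially definable singleton is also universally definable, and the same applies to g⁻¹. Hence (x,θ) and (gx,θ) are algebraically isomorphic.

If h is a computable orbit matching, then (x,θ) ↦ (hx,θ) is a homeomorphism of $St(Ψ_A)$ onto $St(Ψ_B)$ that preserves algebraic isomorphism types. Its dual is computable. Indeed, a search for proofs rewrites any sentence as a Boolean combination of root-free sentences and conditions on the label, and these conditions can be pulled back along h. This proves (a).

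*Proof of (b).* Let N be the disjoint union of ω copies of $M_x$ for every x ∈ X, and put θ = Th(N). Then X × {θ} ⊆ St(Ψ). We claim:

(1.1) *A completion of Ψ that is bi-interpretable with (x,θ) equals (gx,θ) for some g ∈ Λ.*

Let $N_x$ be N with the root placed in a tower labelled x, and let N′ ⊨ Ψ be bi-interpretable with $N_x$. By Lemma 0.3 every block of N′ is finite. So N′ is also a disjoint union of models $M_y$.

In such a union, consider the automorphisms supported on a single tower v. They form the group
$$C_v ⋊ ℤ/2, \qquad C_v=\prod_{p∈ℓ(v)} ℤ/p .$$
The elements of $C_v$ rotate the cycles. The remaining elements, the *reflections*, exchange the signs and invert $C_v$.

The automorphisms of the whole model that have open centralizer are exactly the elements of the direct sum $\bigoplus_v C_v$. Each element of this sum is centralized by the stabilizer of finitely many signs. Conversely, let a commute with the pointwise stabilizer of a finite set F. Every tower v has a cycle disjoint from F. Since a commutes with the rotations of that cycle, it preserves v and acts on it as an element of $C_v$. If v is disjoint from F, then a also commutes with the reflections of v, and so is trivial on v.

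Consequently the topological automorphism group determines which primes occur in the labels. They are the prime orders of elements with open centralizer. Therefore the labels of N′ are dense in X. Each of them occurs infinitely often, because the action has infinite kernel. It follows that N and the root-free reduct of N′ have the same isomorphism types of balls, each occurring infinitely often. By Gaifman's theorem they are elementarily equivalent. Thus Th(N′) = (y,θ), where y is the label of the root tower of N′.

The rotation groups ℤ/p, p ∈ y, of that tower are normal in Aut(N′) and have a common open centralizer. Their images $R_p$ in $Aut(N_x)$ have the same properties. Conjugating a generator of $R_p$ by a reflection of one tower must give a power of that generator. As p is odd, $R_p$ is supported on a single tower $w_p$. The towers $w_p$ coincide, since otherwise a reflection would distinguish the centralizers.

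This tower w is preserved by all automorphisms of $N_x$. Every component without the root can be exchanged with another copy, so w lies in the component of the root. Hence y ⊆ ℓ(w) = gx for some g. Both sets are branches, so y = gx. This proves (1.1).

By (1.1), the homeomorphism dual to the isomorphism in (b), as well as its inverse, preserves the second coordinate θ. It therefore restricts to an orbit matching of A with B. Theorem 1.1 is proved. □

## 2 Group-valued measures and finite diagrams

The following lemma is our obstruction to orbit matchings.

**Lemma 2.1.** *Let Λ act on a compact zero-dimensional metrizable space. Let m be an invariant finitely additive function from the clopen sets to an abelian group, and put S = {m(U) − m(V) : U, V clopen}. Suppose that every nonzero γ ∈ S has a positive multiple outside S. If A has an orbit matching with B, then m(A) = m(B).*

**Proof.** Let h be the matching, and put c(U) = m(U) − m(hU) for clopen U ⊆ A. Let F be the set of points all of whose neighbourhoods contain a clopen set with c ≠ 0. This set is closed. By compactness, c vanishes on clopen sets disjoint from F.

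Suppose F is nonempty. It is covered by the countably many closed sets {x : hx = gx}. By the Baire theorem, there are g ∈ Λ and a clopen V ⊆ A meeting F such that h = g on F ∩ V. Choose a clopen U₁ ⊆ V with γ = c(U₁) ≠ 0, and put C = F ∩ U₁. Then c(U) = γ whenever U is clopen and C ⊆ U ⊆ U₁.

The map h′ = g⁻¹h fixes C pointwise. So we can choose clopen neighbourhoods $U_n$ of C with
$$U_{n+1} ∪ h′U_{n+1} ⊆ U_n ∩ h′U_n .$$
The sets $U_n △ h′U_n$ are pairwise disjoint, and
$$m(U_n∖h′U_n) − m(h′U_n∖U_n) = c(U_n) = γ .$$
Summing gives kγ ∈ S for every k ≥ 1, a contradiction. Hence F is empty and c(A) = 0. □

We shall build actions from finite approximations. A *diagram* Δ consists of:

- disjoint nonempty finite sets W and D, whose elements are called *atoms*;
- a map λ: D → W;
- a partition of D into *colours* $D^i$;
- finitely many *links*.

A link j is a finite family of pairs, each consisting of a nonempty subset of D and a nonempty subset of W. The subsets of D are pairwise disjoint, with union dom j. The subsets of W are pairwise disjoint, with union ran j. We require
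$$λ(\mathrm{dom}\, j) ∩ \mathrm{ran}\, j = ∅. \tag{2.1}$$

Diagrams are refined by three kinds of steps. Each step splits some atoms, and the projection onto the old atoms commutes with λ. Unless stated otherwise, old colours and old pairs are replaced by their preimages.

**(A) A new link of colour i.** Split every $u ∈ λ(D^i)$ into u⁰ and u¹. Split every $d ∉ D^i$ over such a u into d⁰ and d¹, lying over u⁰ and u¹ respectively. The atoms of $D^i$ over u are not split and now lie over u⁰. Add the link whose pairs are $(D^i ∩ λ^{-1}u, \{u^1\})$.

**(B) Refinement of a pair.** Let P, Q be the two sides of a pair, in either order. Split each p ∈ P into atoms (p,q), q ∈ Q. If P ⊆ W, also split each d over p ∈ P into atoms (d,q) lying over (p,q). By (2.1), no atom of Q is split. Replace the pair by the pairs with sides P × {q} and {q}.

**(C) Recolouring with parameter r ≥ 1.** Split each $d ∈ D^i$ into r atoms, of new colours (i,1), …, (i,r).

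These steps preserve (2.1). We consider only diagrams obtained by them from Δ₀, which has |W| = |D| = 1 and no links.

Let Γ(Δ) be the group of integer-valued functions on the atoms, modulo the relations $1_P = 1_Q$ for all pairs of all links. We write [f] for the class of f, and [U] for $[1_U]$. For u ∈ W, let $ν_f(u)$ be the number of colours containing an atom d with λd = u and f(d) < 0. Call f *r-admissible* if
$$f(u) ≥ r\,ν_f(u) \quad\text{for all } u ∈ W,$$
and *admissible* if it is 1-admissible. Nonnegative functions are admissible, and increasing a function preserves admissibility.

**Lemma 2.2.** *Let Δ′ be obtained from Δ by one step.*

*(a) The natural map Γ(Δ) → Γ(Δ′) is injective and has torsion-free cokernel.*

*(b) If γ ∈ Γ(Δ) has an admissible representative on Δ′, then it has one on Δ. For step (C), it has an r-admissible one.*

**Proof.** Let E be the set of new atoms. We define a subgroup $H ⊆ ℤ^E$ and a homomorphism π: H → Γ(Δ).

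- For (A), H consists of the functions with f(d⁰) = f(d¹). The map π sends u¹ to $[D^i ∩ λ^{-1}u]$, u⁰ + u¹ to [u], and d⁰ + d¹ to [d].
- For (B), H consists of the functions with f(p,q) = α(p) + β(q) for some α and β, and with f(d,q) independent of q. Their image is Σα(p)[p] + Σβ(q)[q] + Σf(d,·)[d]. This is well defined because [P] = [Q].
- For (C), H consists of the functions constant on the pieces of each old atom, and π sends the sum of the pieces of d to [d].

In each case the defining relations give
$$Γ(Δ′) = (Γ(Δ) ⊕ ℤ^E)\big/\{(πf,−f) : f ∈ H\}.$$
So Γ(Δ) embeds, with cokernel $ℤ^E/H$. This cokernel is torsion-free, since H is defined by homogeneous linear equations. This proves (a). It also shows that a function represents an element of Γ(Δ) exactly when its restriction to E lies in H.

Now let f′ be an admissible representative of γ on Δ′.

In case (C), f′ is the pullback of a function f, and $ν_{f′} = rν_f$. So f is r-admissible.

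In case (B), write f′(p,q) = α(p) + β(q) with min β = β(q₀) = 0. Restrict f′ to the unsplit atoms and the pieces indexed by q₀. This gives an admissible function on Δ. Adding β(q) ≥ 0 at each q ∈ Q gives an admissible representative of γ.

In case (A), restrict f′ to the unsplit atoms and the pieces u⁰, d⁰. This again gives an admissible function on Δ. To obtain a representative f of γ, add f′(u¹) − f′(u⁰) at every atom of $D^i$ over u. If this difference is nonnegative, the condition at u persists. Otherwise
$$f(u) = f′(u^0) ≥ f′(u^1) + 1 ≥ ν_{f′}(u^1) + 1 ≥ ν_f(u).$$
The last inequality holds because every colour other than i that is counted at u is also counted at u¹. □

In particular, all the groups Γ(Δ) are torsion-free.

**Lemma 2.3.** *For every Δ and ε > 0 there is a homomorphism φ: Γ(Δ) → ℝ that is positive on all atoms and satisfies φ[λ⁻¹u] ≤ εφ[u] for all u ∈ W.*

**Proof.** This is clear for Δ₀, and we use induction on the steps. In (C), divide the weights equally. In (B), give the piece indexed by q the fraction φ[q]/φ[Q] of its atom. Both rules respect the relations and preserve the bound ε. In (A), start with ε < 1. Give u¹, and each d¹ over it, the fraction $φ[D^i ∩ λ^{-1}u]/φ[u]$ of its atom. The new relations then hold, and the bound becomes ε/(1−ε), which can be made arbitrarily small. □

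Let S(Δ) be the finite set of classes of functions with values in {−1,0,1}. Let [1] be the class of the constant function 1.

**Lemma 2.4.** *From Δ one can compute positive integers k(Δ) and r(Δ) with the following property. For each nonzero γ ∈ S(Δ), at least one of the elements [1] ± k(Δ)γ has no r(Δ)-admissible representative.*

**Proof.** Let Γ⁺ be the set of classes of nonnegative functions, and take φ from Lemma 2.3. If both elements [1] ± η lie in Γ⁺, then φ([1]+η) ≤ 2φ[1]. As φ is positive on atoms, there are only finitely many such η. Since Γ(Δ) is torsion-free, we can choose k so that for every nonzero γ ∈ S(Δ), one of [1] ± kγ lies outside Γ⁺.

We show that an element η ∉ Γ⁺ has no r-admissible representative when r is large. Suppose it has such representatives $f_r$ for infinitely many r. We may assume that the set $U = \{u : ν_{f_r}(u) > 0\}$ does not depend on r. It is nonempty because η ∉ Γ⁺. The function $f_r − r1_U$ is nonnegative outside λ⁻¹U. Hence η/r − [U] belongs to the cone in Γ(Δ) ⊗ ℝ generated by the atoms and −[λ⁻¹U].

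A finitely generated cone is closed, so it contains −[U]. Thus for some t ≥ 0, the element t[λ⁻¹U] − [U] is a nonnegative combination of atoms. This contradicts Lemma 2.3 with tε < 1.

So a suitable pair (k,r) exists. The required property of a given pair is a sentence of Presburger arithmetic, so such a pair can be found by search. □

## 3 A family of actions

Fix $z ∈ 2^ω$, viewed as a subset of ω. We construct diagrams Δ₀, Δ₁, …, one step at a time. The steps are grouped in rounds. Round n has three parts, each performed in a fixed order.

1. If n ∈ z, apply (C) with parameter r(Δ), where Δ is the current diagram.
2. Apply (A) once for each colour.
3. For each link, apply (B) to all its pairs with P ⊆ D, and then to all the resulting pairs with P ⊆ W.

The diagram $Δ_t$ is computable from the first t bits of z. Let $Y_z = W_z ⊔ D_z$ be the inverse limit of the sets of atoms. We regard atoms as nonempty clopen subsets of $Y_z$. The maps λ induce a continuous map $λ: D_z → W_z$.

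Each link gives compatible bijections between finer and finer clopen partitions of its domain and its range. By part 3 of the rounds, the meshes of these partitions tend to zero. So the link determines a homeomorphism j: dom j → ran j.

If the step from $Δ_t$ to $Δ_{t+1}$ creates the link j, let $s_t$ exchange each d ∈ dom j with j(d) and fix all other points. Otherwise let $s_t$ be the identity. Sending the t-th generator to $s_t$ defines an action of Λ on $Y_z$, computable uniformly in z.

**Theorem 3.1.** *There are continuous maps $h_z: Y_z → W_z$, computable uniformly in z, such that:*

*(a) if z is finite, then $h_z$ is an orbit matching of $Y_z$ with $W_z$;*

*(b) if z is infinite, then $Y_z$ has no orbit matching with $W_z$.*

**Proof.** Let ρ be the identity on $W_z$ and λ on $D_z$. By the definition of (A), the points $ρ(s_t y)$ and ρ(y) always lie in the same atom of $Δ_t$. Put $g_t = s_{t−1}⋯s_0$. Then
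$$h_z(y) = \lim_t ρ(g_t y)$$
exists and lies in the same atom of $Δ_t$ as $ρ(g_t y)$. This gives continuity and uniform computability.

(a) Consider the steps after the last recolouring. From then on, the finitely many colours are fixed. Let j be a link of colour i created at such a step t, and let j′ be a later link of the same colour. Both have domain $D^i$. The range of j′ is cut from atoms that meet $λ(D^i)$. So (2.1) gives
$$ρ(\mathrm{dom}\, j′ ∪ \mathrm{ran}\, j′) ∩ \mathrm{ran}\, j = ∅. \tag{3.1}$$

Suppose $s_t$ moves $g_t y$ into ran j. This set is a union of atoms of $Δ_{t+1}$, so $ρ(g_{t′}y) ∈ \mathrm{ran}\, j$ for all t′ > t. By (3.1), no later link of colour i moves the trajectory of y. Thus each colour moves the trajectory from $D_z$ into $W_z$ at most once. Moves into and out of $W_z$ alternate, so $g_t y$ is eventually constant.

The final value lies in $W_z$, because every point of $D_z$ belongs to the domains of infinitely many links. Therefore $h_z(y) = g_t y$ for all large t. It follows that $h_z$ is injective and preserves orbits.

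By (3.1), the ranges of the links of one colour are disjoint. Hence each $w ∈ W_z$ is fixed by all $s_t$ from some t₀ on, and $w = h_z(g_{t_0}^{-1}w)$. So $h_z$ is a continuous bijection of compact Hausdorff spaces, and therefore an orbit matching.

(b) By Lemma 2.2(a), the groups $Γ(Δ_t)$ form an increasing chain. Put m(U) = [U] in their union. A clopen subset of the domain of a link is, for large t, a union of sides of its pairs. Hence m is invariant. Moreover $m(D_z) ≠ 0$, since Γ(Δ₀) = ℤ².

Let γ = m(U) − m(V) be nonzero. As z is infinite, γ ∈ S(Δ) for some diagram Δ to which (C) is applied. Put k = k(Δ). Suppose kγ = m(U′) − m(V′) for clopen U′, V′. The functions $1 ± (1_{U′} − 1_{V′})$ are nonnegative and represent [1] ± kγ on some later diagram. Applying Lemma 2.2(b) step by step, we obtain r(Δ)-admissible representatives of both elements on Δ. This contradicts Lemma 2.4.

Thus m satisfies the hypothesis of Lemma 2.1, while $m(Y_z) ≠ m(W_z)$. Theorem 3.1 is proved. □

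## 4 Complexity of the coincidence relation

**Theorem 4.1.** *For every finite rich signature σ, the relation Φ ≃ Ψ on sentences of σ is Π¹₁-complete.*

*More precisely, for every Π¹₁ set I there are computable sequences of sentences $T_e$, $S_e$ such that:*

*(a) if e ∈ I, then $T_e ≃ S_e$;*

*(b) if e ∉ I, then no isomorphism $𝓛(T_e) → 𝓛(S_e)$, computable or not, takes every completion to a bi-interpretable one.*

**Proof.** The upper estimate is [1, Theorem 3.1(c)]. Choose uniformly computable nonempty trees $τ_e ⊆ ω^{<ω}$ such that $τ_e$ is well-founded exactly when e ∈ I. Let $Z_e$ be the set of $z ∈ 2^ω$ such that $(n_0,…,n_k) ∈ τ_e$ whenever $0^{n_0}1⋯0^{n_k}1$ is an initial segment of z. This set contains the zero sequence, and it contains an infinite z exactly when e ∉ I. Put
$$X_e = \{(z,y) : z ∈ Z_e,\ y ∈ Y_z\}, \qquad B_e = \{(z,y) ∈ X_e : y ∈ W_z\}.$$

The space $X_e$ is the space of branches of a computable, computably finitely branching tree. A node of level t consists of the first t bits of z and an atom of $Δ_t$. The group Λ acts computably on $X_e$ and preserves z.

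If e ∈ I, the maps $h_z$ form a computable orbit matching of $X_e$ with $B_e$. If e ∉ I, there is no orbit matching, since its restriction to the fibre over an infinite z would contradict Theorem 3.1(b). By Theorem 1.1 we may take $T_e = Ψ_{X_e}$ and $S_e = Ψ_{B_e}$. Theorem 4.1 is proved. □

**Corollary 4.2.** *There are finitely axiomatizable theories T ≃ S that are not bi-interpretable.*

**Proof.** Bi-interpretability of sentences is c.e., and it yields an isomorphism of the kind excluded in Theorem 4.1(b). If $T_e$ and $S_e$ were bi-interpretable for every e ∈ I, then every Π¹₁ set I would be c.e. □

Two restrictions of ≃ considered in [1] are much simpler.

The set of pairs of *complete* sentences with Φ ≃ Ψ is Π⁰₂-complete. It is Π⁰₂ by Lemma 0.2. For hardness take Φ = Ψ. Completeness is Π⁰₂-hard for c.e. theories without finite models, and the universal construction [5] effectively replaces such a theory by a sentence with an isomorphic Tarski–Lindenbaum algebra.

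The second restriction is the class of predicate calculus. Write Φ ∼ Ψ if Φ and Ψ can be split into finitely many pairwise incompatible sentences $Φ_i$ and $Ψ_i$, respectively, with $Φ_i ≃^* Ψ_i$. This is a c.e. equivalence relation, and it implies ≃.

Let $T_∞$ be the following theory of a directed graph with a unary predicate V:

- V is infinite, and its elements have infinite in-degree and infinite out-degree;
- all other elements have in-degree and out-degree one;
- there are no directed cycles, and no directed paths between distinct elements of V.

Its models consist of lines and of stars with infinitely many incoming and outgoing rays. Every countable model has a countable elementary extension with infinitely many lines, and this extension is unique up to isomorphism. So $T_∞$ is complete.

**Theorem 4.3.** *For a sentence Φ of a finite rich signature σ, the following are equivalent:*

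*(a) Φ ≃ PC(σ);*

*(b) some completion of Φ is virtually isomorphic to $T_∞$;*

*(c) Φ ∼ PC(σ).*

*The set of these sentences is Σ⁰₁-complete.*

**Proof.** Clearly (c) implies (a), and (a) implies (b) by Theorem 0.1. We prove that (b) implies (c).

The ∼-classes [Φ] form a commutative monoid. To add two sentences, make them incompatible by a new predicate that is full in one case and empty in the other, and take the disjunction. Write a ≤ b if a + c = b for some c. For u = [PC(σ)], Theorem 0.1 gives a ≤ u for every a.

We use the Eilenberg swindle. Given a = [Θ], let b be the class of the sentence describing a model of Θ together with a disjoint discrete linear order, equipped with its successor relation and a marked first element. The case of a one-element order has class a. Deleting the first element shows that the remaining case has class b. So a + b = b. Since b ≤ u, we get a + u = u for every a. In particular, u ≤ a implies a = u.

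Assume (b). By Lemma 0.2, [Θ] ≤ [Φ] for some $Θ ∈ T_∞$. It remains to show that u ≤ [Θ].

Let G be a model with one binary relation, and let n ≥ 2. Form $G_n$ by marking the elements of G with V and joining every ordered pair by a new directed path. The path has length n if the pair is in the relation, and length n+1 otherwise. The class of all $G_n$ is finitely axiomatizable.

The relation, its complement, the positions on the paths and the projections to the endpoints are existentially definable in $G_n$. The positions form a finite partition and the projections are functions, so all of these are also universally definable. Conversely, the edges of $G_n$ are ∃∩∀-definable from the positions and projections. Thus $G ↦ G_n$ is a virtual isomorphism.

Each axiom of $T_∞$ holds in all $G_n$ with |G| ≥ n once n is large. By compactness, so does Θ. Fix such an n. Since ku = u for all k ≥ 1, the predicate calculus of one binary relation splits into arbitrarily many sentences of class u. One of them omits the finitely many models of size less than n. Its image under $G ↦ G_n$ implies Θ. Hence u ≤ [Θ].

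Condition (c) is Σ⁰₁, and the lower estimate is [1, Theorem 3.2(d)]. Theorem 4.3 is proved. □

## 5 The Rice theorem for semantic classes

A class M of models of σ is *semantic* if it is closed under virtual isomorphism of complete theories. Let M[𝔐] be the least semantic class containing a model 𝔐. Question 5.5 of [1] asks whether Th(M[𝔐]) is always Σ⁰₁-hard or Π⁰₁-hard. A counterexample was proposed there as a way to rule out a Rice theorem for semantic classes. No such counterexample exists, but the dichotomy does fail for general semantic classes.

**Theorem 5.1.** *Let σ be a finite rich signature.*

*(a) For every model 𝔐 of σ, the theory Th(M[𝔐]) is Π⁰₁-hard.*

*(b) There is a nonempty semantic class M such that Th(M) is low. In particular, Th(M) is neither Σ⁰₁-hard nor Π⁰₁-hard.*

**Proof.** (a) It suffices to construct, effectively in k, a sentence that has a model in M[𝔐] exactly when k ∈ K. Virtual isomorphisms preserve stability, and we distinguish two cases.

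*Case 1: 𝔐 is stable.* Let P(k) be a sentence that has a finite model exactly when k ∈ K, such as that of [1, Theorem 0.1]. Take the sentence describing an arbitrary model of σ together with a disjoint, linearly ordered model of P(k). If k ∈ K, one of its models is 𝔐 with a finite rigid model adjoined. If k ∉ K, all its models are unstable.

*Case 2: 𝔐 is unstable.* The usual coding of computations gives a finite set of tiles, with boundary conditions, that tiles some finite rectangle exactly when k ∈ K. We may require both sides of the rectangle to be at least two. Our sentence describes *vertices* and *cells*, and says the following.

- The cells carry commuting partial injections "right" and "up". Having a neighbour in any one of the four directions is preserved by moves in the perpendicular directions.
- The cells are tiled according to the rules and the boundary conditions, and carry one further unary predicate.
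- Each lower left corner and each upper right corner is attached to one vertex. There are no other relations between cells and vertices.

Call a connected component of cells a *grid*. If a grid has a lower left corner, each of its cells is reached from that corner by a unique number of moves right and up. The symmetric statement holds for an upper right corner. So a grid has at most one corner of each of these two kinds, and if it has both, it is a finite rectangle.

Let k ∈ K. By Theorem 0.1, choose a model G with one binary relation such that Th(G) ≃* Th(𝔐). Join every ordered pair of its elements by a copy of one fixed tiled rectangle, attached at the two corners. Use the extra predicate to record whether the pair is in the relation. As in the proof of Theorem 4.3, the theory of the resulting model is virtually isomorphic to Th(G).

Let k ∉ K. Then every grid is attached to at most one vertex. Consider types over a model A. Grids are countable and of bounded degree, so in an elementary extension each grid is contained in A or disjoint from it. The type of a new vertex is determined by the number, finite or infinite, of attached grids of each isomorphism type. The type of a new cell is determined by its pointed grid and by the type of the attached vertex, if there is one. So there are at most $|A| + 2^{2^{ℵ_0}}$ one-types over A. All models of the sentence are therefore stable, and none lies in M[𝔐].

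(b) Consider the sets I of sentences of σ that contain ⊥, omit ⊤, are closed under disjunction, and are closed downwards under ≼. By Lemma 0.2 they form a Π⁰₁ class. This class contains the set of inconsistent sentences. By the low basis theorem [12], every nonempty Π⁰₁ class has a low member, so we can choose I low.

Let M be the class of models that satisfy no sentence of I. By compactness, M is nonempty and Th(M) = {Φ : ¬Φ ∈ I}. If the theory of a model is virtually isomorphic to a completion of some Ψ ∈ I, then by Lemma 0.2 that model satisfies a sentence Φ ≼ Ψ, which also lies in I. Hence M is semantic. Theorem 5.1 is proved. □

## Conclusion

Three of the four relations estimated in [1] now have exact complexities.

| Relation | Estimates in [1] | Exact complexity |
|---|---|---|
| Φ ≃ Ψ | Σ⁰₁ to Π¹₁ | Π¹₁-complete |
| Φ ≃ Ψ, both complete | Σ⁰₁ to Σ⁰₃ | Π⁰₂-complete |
| Φ ≃ PC(σ) | Σ⁰₁ to Π¹₁ | Σ⁰₁-complete |

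By Theorem 4.1, no c.e. collection of transformations of sentences, and not even a Σ¹₁ collection, generates the coincidence relation. Part (b) of that theorem shows that this persists if virtual isomorphism of completions is weakened to bi-interpretability, or if μ is not required to be computable.

We have not settled the fourth relation, in which both theories are required to be decidable. The sentences of Section 1 contain arbitrarily long initial segments of arithmetic and are undecidable, so that case needs a different realization theorem.
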